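# Asymptotic normality of rank-based estimators of monotone treatment regimes with nonsmooth response models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based estimators of individualized treatment rules leave the link and the error law unspecified, yet their limit theory imposes differentiability conditions on the response model. We replace these conditions by monotonicity and identifiability. The dimension is fixed and the bandwidth is $cn^{-1/2}$ with $c\ge0$. The covariates have third moments, and in each arm one active covariate has a positive conditional density with finite weighted Fisher information. For noisy responses, we give a necessary and sufficient condition for the smoothed maximum rank correlation estimator to have a nondegenerate root-$n$ limit, and we prove that every such limit is normal. The condition can fail: the error is always $O_P(n^{-1/4})$, and no faster rate holds throughout the model. Weighting pairs by their rank differences restores root-$n$ normality and valid resampling in every identified monotone model. For a fixed design, this holds uniformly over models with a given minimal signal.

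*Keywords:* Generalized regression; Individualized treatment rule; Rank correlation; Resampling; Stochastic monotonicity

## 1. Introduction

Patients with the same diagnosis often respond differently to a therapy, and an individualized treatment rule uses baseline covariates to decide who receives it. Qian and Murphy (2011) estimated such rules by regression, Zhao et al. (2012) by weighted classification, and Fan et al. (2017) by a concordance criterion. Zhang, Huang and Sun (2020), hereafter ZHS, used the generalized regression model of Han (1987). Their main result, Theorem 2, states that the smoothed maximum rank correlation (SMRC) estimator is root-$n$ normal. It assumes that the Hoeffding projection of the criterion has Lipschitz second derivatives and a nonsingular expected Hessian. These assumptions restrict the link and the error law, which the model is meant to leave free.

Such conditions go back to Sherman (1993). Cavanagh and Sherman (1998) used them for a Spearman-type criterion. Song et al. (2007), Lin and Peng (2013) and Zhang et al. (2013) studied smoothed criteria, Subbotin (2007) justified the bootstrap, and Fan et al. (2020) let the dimension grow, all under differentiability assumptions. Ma and Cai (2026) obtained nearly root-$n$ error bounds by assuming that a concordance function grows at least linearly. For monotone mean regression, Balabdaoui et al. (2019a) proved an $n^{-1/3}$ bound for least squares, and Balabdaoui et al. (2019b) obtained root-$n$ normality for differentiable links.

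This article develops the limit theory with no smoothness assumption on the response model. First, we show that the worst-case rate of the SMRC estimator is exactly $n^{-1/4}$. Second, for noisy responses, we replace the sufficient conditions of ZHS by a necessary and sufficient one. Third, we show that the smoothed Cavanagh–Sherman estimator is root-$n$ normal whenever the parameter is identified. In exchange, we require an explicit regularity condition on the covariates, stronger than condition (C.2) of ZHS. We also work mainly with the bandwidth $cn^{-1/2}$ that they recommend, and with fixed dimension.

Section 2 gives the model and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Monotone model and treatment rule

We observe i.i.d. copies of $(X,A,Y)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{-1,1\}$ and a real response $Y$. Put $\tilde X=(1,X^\top)^\top$, $W=(X^\top,A\tilde X^\top)^\top$ and $\theta=(\gamma^\top,\beta^\top)^\top$. The true value $\theta_0$ lies on the unit sphere $\Theta\subset\mathbb R^{2p+1}$. Write $T=\theta_0^\perp$ and $U=W^\top\theta_0$. The model of ZHS is
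$$Y=g\{h(U,\epsilon)\},\tag{2.1}$$
where $g$ is nondecreasing, $h$ is strictly increasing in each argument, and $\epsilon$ is independent of $W$.

We use only one consequence of (2.1): given $W$, the response has distribution function $F_U$, where $F_u(y)$ is nonincreasing in $u$ for every $y$. We call any such family $(F_u)$ a *monotone model*. In a monotone model, the rule $\operatorname{sign}(\tilde x^\top\beta_0)$ gives the stochastically largest response.

## 3. Estimation procedures

Let $s_\sigma(x)=1/(1+e^{-x/\sigma})$, and let $s_0$ be its pointwise limit as $\sigma\downarrow0$. The SMRC estimator $\hat\theta$ is any measurable maximizer over $\Theta$ of
$$S_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}I(Y_i>Y_j)\,s_{\sigma_n}\{(W_i-W_j)^\top\theta\}.\tag{3.1}$$
The choice $\sigma_n=0$ gives Han's estimator, with ties in the index counted as one half.

Let $R_i$ be the mid-rank of $Y_i$. We also study a maximizer $\check\theta$ of
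$$S_n^\circ(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\frac{R_i-R_j}{n-2}\,s_{\sigma_n}\{(W_i-W_j)^\top\theta\},\tag{3.2}$$
a smoothed form of the criterion of Cavanagh and Sherman (1998). We call (3.1) the Kendall case and (3.2) the Spearman case.

## 4. Asymptotic properties

We use three conditions.

**(C.1)** Both arms have positive probability, and in neither arm is $X$ concentrated on an affine hyperplane.

**(C.2)** In each arm, some covariate $X_l$ has a nonzero coefficient in $U$. Its conditional density, given the arm and the other covariates, is positive and locally absolutely continuous on $\mathbb R$. The logarithmic derivative $\ell$ of this density satisfies $E\{(1+\|X\|^3)(1+\ell^2)\}<\infty$.

**(C.3)** There are $u_1<u_2<u_3<u_4$ and $\delta>0$ with $\|F_{u_1}-F_{u_2}\|_\infty\ge\delta$ and $\|F_{u_3}-F_{u_4}\|_\infty\ge\delta$.

Conditions (C.1) and (C.2) do not involve the response. They hold for nonsingular normal covariates when $U$ varies in both arms, and they allow the other covariates to be discrete.

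Condition (C.3) is necessary for identification. If it fails, $F_u$ is constant on each side of some point $u_0$. Rescaling $U-u_0$ in one arm then gives another direction $\theta$ with the same law of the data.

Let $Z$ consist of $A$ and the covariates other than $X_l$. Then $W=w(U,Z)$, where $w(u,Z)=u\,a(Z)+b(Z)$, the vector $a$ is bounded, $a^\top\theta_0=1$ and $b^\top\theta_0=0$. Let $f(u\mid Z)$ and $f(u)$ be the conditional and marginal densities of $U$. The law of $W$ given $U=u$ is defined by Bayes' formula.

Define the kernel $k(y,y')=\operatorname{sgn}(y-y')$ in the Kendall case, with $\operatorname{sgn}0=0$. In the Spearman case let $k(y,y')=M(y)-M(y')$, where $M(y)=\frac12E\operatorname{sgn}(y-Y)$. In both cases put
$$\pi(y,u)=\int k(y,y')\,dF_u(y'),\qquad \kappa(u',u)=\int\pi(y,u)\,dF_{u'}(y),$$
$$\psi=\pi(Y,U)f(U)\{W-E(W\mid U)\},\quad H=E\psi\psi^\top,\quad \Omega(u)=f(u)^2\operatorname{Cov}(W\mid U=u).$$

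**Theorem 1.** *Assume (C.1), (C.2) and $0\le\sigma_n=O(n^{-1/2})$.*

*(i) In every monotone model satisfying (C.3), $\|\hat\theta-\theta_0\|=O_P(n^{-1/4})$.*

*(ii) For every positive sequence $\eta_n\to0$ there is a bounded, strictly increasing function $J$ such that, in the model*
$$Y=\epsilon+J(U+\epsilon),\qquad\epsilon\sim N(0,1),\tag{4.1}$$
*we have $P(\|\hat\theta-\theta_0\|>\eta_nn^{-1/4})\to1$. This model has the form (2.1) and satisfies (C.3).*

Root-$n$ normality of $\hat\theta$ therefore needs a further condition. Let $\Delta_u$ be the difference of two independent draws of $W$ given $U=u$, and let $\zeta$ be an independent standard logistic variable. Define
$$\Psi_u(x)=\int_0^{|x|}\kappa(u+t,u)\,dt,\qquad
\Phi(v,\sigma)=\int E\{\Psi_u(\Delta_u^\top v+\sigma\zeta)-\Psi_u(\sigma\zeta)\}f(u)^2\,du.$$
We write $V^+$ for the Moore–Penrose inverse of $V$.

**Theorem 2.** *Assume a monotone model, (C.1)–(C.3), and $\sigma_n=cn^{-1/2}$ with fixed $c\ge0$. Suppose that $Y$ is not almost surely a function of $U$. With the Kendall kernel, the following are equivalent.*

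*(i) $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to a law that is not concentrated on a proper linear subspace of $T$.*

*(ii) For every nonzero $v\in T$, the limit of $r^{-2}\Phi(rv,rc)$ as $r\downarrow0$ exists in $(0,\infty)$.*

*In that case the limit in (ii) is a quadratic form $v^\top Vv$, with $V$ symmetric and $V\theta_0=0$, and*
$$\sqrt n(\hat\theta-\theta_0)=V^+n^{-1/2}\sum_{i=1}^n\psi_i+o_P(1)\xrightarrow{\mathcal D}N(0,V^+HV^+).\tag{4.2}$$

Neither normality in (i) nor a quadratic limit in (ii) is assumed. By contrast, sample medians and $L_1$ regression can have non-normal root-$n$ limits (Knight, 1998).

For conditions that are easy to check, put
$$\mu_t(du)=t^{-1}\kappa(u+t,u)\,du,\qquad\omega_j=E\sup_{u\in[j,j+1]}(1+\|w(u,Z)\|)^2f(u\mid Z).$$
Condition (C.2) implies $\sum_{j\in\mathbb Z}\omega_j<\infty$.

**Corollary 1.** *Assume a monotone model and (C.1)–(C.3), and use the Kendall kernel.*

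*(i) Suppose that $\sum_j\omega_j^2\sup_{t>0}\mu_t[j,j+1]<\infty$, and that $\mu_t$ converges vaguely as $t\downarrow0$ to a measure $\mu$ with at least two support points. Then (4.2) holds with $V=\int\Omega\,d\mu$ whenever $\sigma_n=O(n^{-1/2})$. If also $\sup_{u,\,t>0}\kappa(u+t,u)/t<\infty$, it holds whenever $\sigma_n=o(n^{-1/4})$.*

*(ii) The assumptions on $\mu_t$ in the first sentence of (i) hold if $F_u$ has a positive density $p(y\mid u)$ with respect to a $\sigma$-finite measure $\nu_0$, this density is continuous in $u$, and*
$$\sum_j\omega_j^2\int\sup_{u\in[j,j+1]}p(y\mid u)\,\nu_0(dy)<\infty.$$

Part (ii) involves no derivatives. It covers $Y=\phi(U)+\epsilon$ with normal errors and any nonconstant, nondecreasing, uniformly continuous $\phi$, including the Cantor function.

The Spearman criterion needs no extra condition. Let $m(u)=\int M\,dF_u$, which is bounded and nondecreasing.

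**Theorem 3.** *Assume a monotone model, (C.1)–(C.3) and $0\le\sigma_n=O(n^{-1/2})$, and use the Spearman kernel. Then $V=\int\Omega\,dm$ is positive definite on $T$, and (4.2) holds for $\check\theta$.*

*Fix the law of $W$, the vector $\theta_0$ and the constants in (C.3). Then the remainder in (4.2), and the bounded Lipschitz distance to $N(0,V^+HV^+)$, tend to zero uniformly over all monotone models satisfying (C.3).*

For inference we use the perturbation method of Jin et al. (2001), as ZHS do. Multiply the $(i,j)$ term of the criterion by $\xi_i\xi_j$, where the $\xi_i$ are independent standard exponential variables, independent of the data. Keep the ranks fixed, and let $\tilde\theta$ be a maximizer.

**Theorem 4.** *Under the equivalent conditions of Theorem 2, or under those of Corollary 1, the conditional law of $\sqrt n(\tilde\theta-\hat\theta)$ given the data is within $o_P(1)$ of $N(0,V^+HV^+)$ in bounded Lipschitz distance. Under the conditions of Theorem 3, the same holds for $\sqrt n(\tilde\theta-\check\theta)$, with the same uniformity.*

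**Remark.** ZHS normalize $\gamma$ and $\beta$ separately, which presupposes $\|\gamma_0\|=\|\beta_0\|$. If this equality is true and is imposed, each sufficient condition above gives (4.2) with $(\Pi V\Pi)^+$ in place of $V^+$. Here $\Pi$ projects onto the tangent space at $\theta_0$ of $\{\theta\in\Theta:\|\gamma\|=\|\beta\|\}$. Only the comparison point used for (A.12) below changes.

## 5. Concluding remarks

Theorems 1 and 3 show that the slow rate in (4.1) is caused by the Kendall criterion, since the same ranks support root-$n$ inference through (3.2). The reason is that the Spearman concordance $m(u')-m(u)$ adds up over adjacent intervals. The Kendall concordance can be negligible on every short interval relative to its length.

We have not compared the two variances, studied computation or run simulations. Growing dimension and designs outside (C.2), such as those with bounded support, are not covered.

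## Appendix

**Notation and basic facts.** Let $Z_1,Z_2$ be copies of $Z$, with $Z_1$, $Z_2$, $\zeta$ and the sample independent. Write $a_i,b_i,w_i(u),f_i(u)$ for the corresponding quantities, and fix $\alpha\ge1$ with $\|a_i\|\le\alpha$. A dot denotes a derivative, and $C$ is a generic constant.

By (C.2), $\Lambda_i=\int(1+\|w_i\|)^3(f_i+|\dot f_i|+\dot f_i^2/f_i)\,du$ has finite mean. The supremum of a function on a unit interval is at most its integral plus its variation, so
$$\sum_j\sup_{[j,j+1]}(1+\|w_i\|)^3f_i\le C\Lambda_i.\tag{A.1}$$

Put $d=d(u,v)=\{w_2(u)-w_1(u)\}^\top v$, so that $v^\top\Omega(u)v=\frac12E(d^2f_1f_2)$. By (A.1), $\Omega$ is continuous and vanishes at infinity. Moreover,
$$\text{for }0\ne v\in T,\quad P\{d(u,v)\ne0\}>0\ \text{ for all but at most one }u.\tag{A.2}$$
Otherwise $a^\top v$ and $b^\top v$ would be constant. Then $W^\top\{v-(a^\top v)\theta_0\}$ would be constant, contrary to (C.1).

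We have $E(\psi\mid W)=0$, $\psi\in T$ and $\|\psi\|\le C(1+\|W\|)$. Also $H=\int E\{\pi(Y,u)^2\mid U=u\}f(u)\Omega(u)\,du$. By (A.2), the Kendall $H$ is positive definite on $T$ unless $Y$ is a function of $U$.

We allow any antisymmetric kernel with $|k|\le1$ that is nondecreasing in its first argument. Then $\pi(y,u)$ is nonincreasing in $u$, while $\kappa(u',u)$ is antisymmetric and nondecreasing in $u'$. Hence $\Psi_u$ is convex and 1-Lipschitz. It follows that $\Phi$ is Lipschitz in $(v,\sigma)$, is convex and even in $v$, and depends on $v$ only through its projection on $T$.

The model and kernel may depend on $n$, with the design and the constants in (C.3) fixed. We call the sequence *regular* if $\kappa(\cdot+t_n,\cdot-t_n)\to0$ in $L^1_{\rm loc}$ for every positive $t_n\to0$. We call a kernel *additive* if it equals $M(y)-M(y')$ for some nondecreasing $M$ with $|M|\le1/2$. In that case $\kappa(u',u)=m(u')-m(u)$ and $\int\kappa(u+t,u)\,du\le t$, so regularity always holds.

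For $t>0$ let
$$K_\sigma(x,t)=s_\sigma(x-t)+s_\sigma(-x-t)-2s_\sigma(-t).$$
For almost every $t$ this equals $P(|x+\sigma\zeta|>t)-P(|\sigma\zeta|>t)$. It is nonnegative and nondecreasing in $|x|$, because the logistic density is even and unimodal. Further,
$$K_\sigma(x,t)\ge\tfrac14\ \text{ if }|x|\ge t>2\sigma,\qquad\int_0^\infty tK_\sigma(x,t)\,dt=x^2/2.\tag{A.3}$$

Below, $\iint$ is over $u\in\mathbb R$ and $t>0$, and $\kappa$ inside it means $\kappa(u+t,u)$. Thus $\Phi=E\iint\kappa K_\sigma(d,t)f_1(u)f_2(u)$.

Define $\chi_v(x)=s_\sigma\{x^\top(\theta_0+v)\}-s_\sigma(x^\top\theta_0)$ and $L(v,\sigma)=-E\{k(Y_1,Y_2)\chi_v(W_1-W_2)\}$. By symmetry, taking $U_2=u$ and $U_1=u+t$,
$$L(v,\sigma)=2E\iint\kappa\{s_\sigma(\tilde d-t)-s_\sigma(-t)\}f_1(u+t)f_2(u),\qquad\tilde d=d-ta_1^\top v.\tag{A.4}$$

**Lemma 1.** *Put $r=\|v\|+\sigma$ and $r_0=1/(8\alpha)$.*

*(a) If $r\le r_0$, then $E|\chi_v(W_1-W_2)|\le Cr$ and $|L-\Phi|\le C\|v\|r$. Under regularity, $|L-\Phi|=o(\|v\|r)$ uniformly on $r\le r_n$, for any $r_n\to0$. If $\kappa(u+t,u)\le Ct$, then $|L-\Phi|\le C\|v\|r^2$.*

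*(b) If $r\le r_0$, then $L(v,\sigma)\ge\frac12\Phi(v/2,\sigma)-C(r^3+\sigma r)$.*

*(c) Under (C.3) there are $c_0,c_1>0$ such that, if $\theta_0+v\in\Theta$ and $c_0\|v\|\ge2\sigma$, then $L(v,\sigma)\ge c_1\|v\|^q-C\sigma\|v\|$. Here $q=3$ in the Kendall case and $q=2$ in the Spearman case.*

**Proof.** Let $B(u)=1+\|w_1(u)\|+\|w_2(u)\|+|\zeta|$ and $B_1(u)=1+\|w_1(u)\|+|\zeta|$. Set $\mathcal R=\{(u,t):0<t\le2rB(u)\}$.

For $r\le r_0$ and $(u,t)\in\mathcal R$, each $w_i$ changes by at most $B(u)/4$ on $[u,u+t]$. For $u'$ in this interval, therefore, $B(u')/B(u)\in[1/2,3/2]$ and $B(u)\le2B_1(u')(1+\|w_2(u)\|)$. By (A.1), $B(u')^jf_2(u)\le C\Lambda_2B_1(u')^j$ for $0\le j\le3$. Fixing $u'=u+t$ and integrating over $t\le4rB(u')$ gives
$$E\iint_{\mathcal R}B(u)^2f_1(u+t)f_2(u)\le Cr.\tag{A.5}$$

Now fix any $u'$. The set of $(u,t)\in\mathcal R$ with $u\le u'\le u+t$ and $|t-\sigma\zeta|\le3\rho B(u)$ has area at most $C\rho rB(u')^2$. Over this set,
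$$\iint t^jf_2(u)\le C\rho\,r^{1+j}\Lambda_2B_1(u')^{2+j},\qquad j=0,1.\tag{A.6}$$
When $\rho=r$, the constraint on $|t-\sigma\zeta|$ is automatic.

(a) Put $t_0=\sigma\zeta$, $t_2=d+\sigma\zeta$ and $t_1=t_2/(1+a_1^\top v)$. Each is at most $2rB(u)$ in absolute value. Also $|t_1-t_0|\le2\|v\|B(u)$ and $|t_1-t_2|\le2\alpha\|v\|rB(u)$. We have
$$L=2E\iint\kappa\{I(t<t_1)-I(t<t_0)\}f_1(u+t)f_2(u),$$
$$\Phi=2E\iint\kappa\{I(t<t_2)-I(t<t_0)\}f_1(u)f_2(u).$$
The indicators vanish outside $\mathcal R$, so (A.5) bounds $E|\chi_v|$.

In $L$, first replace $f_1(u+t)$ by $f_1(u)$, using $|f_1(u+t)-f_1(u)|\le\int_u^{u+t}|\dot f_1|$ and (A.6) with $\rho=\|v\|$. Then replace $t_1$ by $t_2$. With $\bar\kappa(u)=\kappa\{u+4rB(u),u-4rB(u)\}\le1$, this yields
$$|L-\Phi|\le C\|v\|r\,E\int\bar\kappa\,\{\Lambda_2B_1^2|\dot f_1|+Bf_1f_2\}\,du.$$
The expectation is bounded, and under regularity it tends to zero by dominated convergence. If $\kappa\le Ct$, use $j=1$ in the first replacement and $\kappa\le CrB$ in the second.

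(b) Write $s_\sigma(x-t)-s_\sigma(-t)=K_\sigma(x_+,t)+o_t(x)$, where
$$o_t(x)=\operatorname{sgn}(x)\{s_\sigma(-t)-s_\sigma(-t-|x|)\}.$$
The function $o_t$ is odd, is bounded by $s_\sigma(-t)$, and has Lipschitz constant $\dot s_\sigma(t)$. It vanishes when $\sigma=0$.

Exchanging $Z_1$ and $Z_2$ shows that $E\{o_t(d)f_1(u)f_2(u)\}=0$. The contribution of $o_t$ to (A.4) is therefore bounded in absolute value by
$$2E\iint\{s_\sigma(-t)|f_1(u+t)-f_1(u)|+\alpha t\|v\|\dot s_\sigma(t)f_1(u)\}f_2(u)\le C\sigma r.$$
Hence, with no restriction on $r$,
$$L\ge2E\iint\kappa K_\sigma(\tilde d_+,t)f_1(u+t)f_2(u)-C\sigma r.\tag{A.7}$$

Now let $r\le r_0$. If $d\ge2\alpha t\|v\|$, then $\tilde d\ge d/2$. Otherwise $K_\sigma(d_+/2,t)\le\alpha t\|v\|\dot s_\sigma(t/2)$. So we may replace $\tilde d_+$ by $d_+/2$ in (A.7) at a cost of $C\sigma r$. Finally,
$$f_1(u+t)\ge\tfrac12f_1(u)-\{f_1(u+t)^{1/2}-f_1(u)^{1/2}\}^2\ge\tfrac12f_1(u)-t\int_u^{u+t}\dot f_1^2/f_1.$$
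The first term gives $\frac12\Phi(v/2,\sigma)$. Since $K_\sigma(d_+/2,t)\le P_\zeta\{(u,t)\in\mathcal R\}$, (A.6) with $\rho=r$ and $j=1$ bounds the contribution of the second by $Cr^3$.

(c) Write $\kappa_K$ for the Kendall concordance. For $u'>u$,
$$\kappa_K(u',u)\ge\|F_{u'}-F_u\|_\infty^2\ge\{m(u')-m(u)\}^2.\tag{A.8}$$
Indeed, $2\kappa_K(u',u)$ is the integral over $(x,x')\in(0,1)^2$ of
$$\operatorname{sgn}\{F_{u'}^{-1}(x)-F_u^{-1}(x')\}+\operatorname{sgn}\{F_{u'}^{-1}(x')-F_u^{-1}(x)\}.$$
This sum is nonnegative because $F_{u'}^{-1}\ge F_u^{-1}$, and it equals 2 on $(F_{u'}(y),F_u(y))^2$ for every $y$. The second inequality in (A.8) holds because $M$ has variation at most one.

Put $\eta_0=(u_3-u_2)/3$, $I_1=[u_1-2\eta_0,u_2]$ and $I_2=[u_3-2\eta_0,u_4]$. Since $m(u)=\frac12E\kappa_K(u,U)$, monotonicity and (A.8) give
$$m(u_2)-m(u_1-\eta_0)\ge\tfrac12\delta^2P(u_1-\eta_0\le U\le u_1),$$
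and similarly for $u_3,u_4$. So $\int_{I_j}\{m(u+t)-m(u)\}\,du\ge t/C$ for $t\le\eta_0$. Using (A.8) and the Cauchy–Schwarz inequality in the Kendall case, we get
$$\int_{I_j}\kappa(u+t,u)\,du\ge t^{q-1}/C,\qquad t\le\eta_0,\quad j=1,2.\tag{A.9}$$

By (A.2), the continuous function $E\min\{1,|d(u,e)|\}+E\min\{1,|d(u',e)|\}$ has a positive minimum over unit $e\in T$, $u\in I_1$ and $u'\in I_2$. The variable $d$ is symmetric, and the $f_i$ are positive and continuous. Hence there is $\eta\in(0,\min\{1,\eta_0\})$ such that each unit $e\in T$ has an interval $I_j$ on which
$$P\{d(u,e)\ge\eta,\ \ f_1,f_2\ge\eta\text{ on }[u_1-2\eta_0,u_4+1]\}\ge\eta\quad\text{for all }u\in I_j.$$

Write $\theta=\theta_0+v=\lambda\theta_0+\rho e$ with $\rho=\|v\|\|\theta+\theta_0\|/2$. Then $t-\tilde d=ta_1^\top\theta-\rho\,d(u,e)$. If $\|\theta+\theta_0\|\le1/\alpha$, then $a_1^\top\theta\le0$. Otherwise $\rho\ge\|v\|/(2\alpha)$.

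In both cases, on the displayed event, $\tilde d\ge t$ whenever $t\le2c_0\|v\|$, where $c_0=\eta/(4\alpha^2)$. Restrict (A.7) to $u\in I_j$ and $c_0\|v\|<t<2c_0\|v\|$, and apply (A.3) and (A.9). □

**Lemma 2.** *Suppose that $\mu_{t_n}\to\mu$ vaguely for every positive $t_n\to0$. Suppose also that $\mu_t[j,j+1]\le\bar\mu_j$ for all $t$ and $n$, with $\sum_j\bar\mu_j\omega_j^2<\infty$. Put $V=\int\Omega\,d\mu$. Then $\Phi(v,\sigma)=v^\top Vv+o(\|v\|^2)$ along every sequence with $r=\|v\|+\sigma\to0$.*

**Proof.** Write $v=r\lambda e$ and $\sigma=r(1-\lambda)$ with $\|e\|=1$. Pass to a subsequence on which $\lambda$ converges and $e\to e_*$. Then
$$\frac{\Phi(v,\sigma)}{\|v\|^2}=E\int_0^\infty\!\!\int\Xi_\lambda\{d(u,e),x\}f_1f_2\,\mu_{rx}(du)\,dx,\qquad\Xi_\lambda(y,x)=\frac{xK_{1-\lambda}(\lambda y,x)}{\lambda^2}.$$
Set $\Xi_0(y,x)=xy^2\ddot s_1(-x)$. For fixed $x>0$, $\Xi$ is locally bounded in $(\lambda,y)$, and continuous except where $\lambda=1$ and $|y|=x$. Also $\int_0^\infty\Xi_\lambda(y,x)\,dx=y^2/2$ for every $\lambda\in[0,1]$.

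Insert a continuous, compactly supported cutoff in $u$. Given $Z_1,Z_2$, we have $\mu\{u:|d(u,e_*)|=x\}=0$ for all but countably many $x$. For these $x$ the inner integral converges.

Its part over $[j,j+1]$ is at most $\bar\mu_j\sup(f_1f_2)\,\Xi_\lambda(\sup\|w_1-w_2\|,x)$, with suprema over that interval. This bound converges almost everywhere. Its expected integral over $x$ does not depend on $\lambda$ and is at most $C\bar\mu_j\omega_j^2$.

Generalized dominated convergence therefore applies, and summability lets us remove the cutoff. The limit is $\frac12E\int d(u,e_*)^2f_1f_2\,d\mu=e_*^\top Ve_*$. □

For additive kernels take $\bar\mu_j=1$. By Helly's theorem, any sequence $m_n$ has a subsequence converging to some $m$. Along it, $\mu_{t_n}\to dm$ vaguely and $\int\Omega\,dm_n\to\int\Omega\,dm$. Lemmas 1(a) and 2 thus give, uniformly over models and additive kernels,
$$L(v,\sigma)=v^\top\Big(\int\Omega\,dm\Big)v+o(r^2).\tag{A.10}$$

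We next use a maximal inequality for U-processes; see Sherman (1994), and Chen and Kato (2020, Section 5) for the non-asymptotic form that allows the law to vary with $n$. Consider kernels of fixed order with a fixed square-integrable envelope $F$. Suppose they are of *VC type*: for every discrete law $Q$ and $0<x\le1$, at most $C x^{-C}$ balls of radius $x\|F\|_{Q,2}$ cover the class in $L_2(Q)$. Then the expected supremum of the Hoeffding term of order $j\ge1$ is at most $Cn^{-j/2}$. It is $o(n^{-j/2})$ if the largest $L_2$ norm in the class tends to zero. Our classes are jointly Borel in the data and a Euclidean parameter, so the usual measurability requirements are met.

Let the $\xi_i$ be either all equal to one or standard exponential, and include them in the criteria. Put $G_n=n^{-1/2}\sum_i\xi_i\psi_i$. Let $Q_n(v)$ be $2\{S_n(\theta_0+v)-S_n(\theta_0)\}$ in the Kendall case and $S_n^\circ(\theta_0+v)-S_n^\circ(\theta_0)$ in the Spearman case.

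**Lemma 3.** *Let $\sigma_n,\delta_n\to0$, both being $O(n^{-1/2})$ in the Spearman case. Then*
$$Q_n(v)=2n^{-1/2}v^\top G_n-L(v,\sigma_n)+(n^{-1/2}\|v\|+n^{-1})\,\mathrm{Rem}_n(v),$$
*where $\sup_{\|v\|\le2}|\mathrm{Rem}_n|=O_P(1)$. Under regularity, $\sup_{\|v\|\le\delta_n}|\mathrm{Rem}_n|=o_P(1)$.*

**Proof.** In the Kendall case, $Q_n$ is a U-statistic with kernel $\xi_1\xi_2k(y_1,y_2)\chi_v(w_1-w_2)$. These kernels form a VC type class. By Lemma 1(a), the degenerate term is uniformly $O_P(n^{-1})$, and it is $o_P(n^{-1})$ on $\|v\|\le\delta_n$. The whole centered process is $O_P(n^{-1/2})$, which settles $\|v\|>r_0$.

For $\|v\|\le r_0$, the first-order term is $2(\mathbb P_n-P)\{\xi(\tau_v-\tau_0)\}$, where $\mathbb P_n$ is the empirical measure and, with $u=w^\top\theta_0$,
$$\tau_v(y,w)=E\int_{-\infty}^{u_v}\pi(y,x)f_2(x)\,dx,\qquad u_v=\frac{u+(w-b_2)^\top v+\sigma_n\zeta}{1+a_2^\top v}.$$
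A change of variables gives $\tau_v-\tau_0=\int_0^1v^\top E_{Z_2,\zeta}\,\varphi_{\lambda v}\,d\lambda$, where
$$\varphi_v(y,w)=\pi(y,u_v)f_2(u_v)\{w-w_2(u_v)\}/(1+a_2^\top v).$$
Put $\varphi=\pi(y,u)f_2(u)\{w-w_2(u)\}$, so that $E_{Z_2}\varphi=\psi$.

Fix $(Z_2,\zeta)$. The function $u_v$ is affine in $w$, and $\pi(y,\cdot)$ is monotone. Whether a given point lies in the subgraph of $\pi(y,u_v)$ is therefore a half-space condition on the coefficients of $u_v$. These functions form a VC subgraph class whose index depends only on $p$.

The function $f_2$ and the coordinates of $f_2w_2$ are differences of monotone functions bounded by $C\Lambda_2$, and the same argument applies to those. So the coordinates of $\xi(\varphi_v-\varphi)/\Lambda_2$ are of VC type, with fixed constants and envelope $C\xi(1+\|w\|)$. The maximal inequality and $E\Lambda_2<\infty$ give the first claim.

If $\|v\|\le\delta_n$ and $w$ is bounded, then $|u_v-u|\le t_n$ for some $t_n\to0$. Under regularity,
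$$E\{\pi(Y,U-t_n)-\pi(Y,U+t_n)\}\le2E\kappa(U+t_n,U-t_n)\to0.$$
The other factors of $\varphi_v$ are continuous, so $\sup_{\|v\|\le\delta_n}\|\varphi_v-\varphi\|_{L_2}\to0$. The maximal inequality and dominated convergence in $(Z_2,\zeta)$ give the second claim.

In the Spearman case, let $k_y(y_1,y_2)=\frac12\{\operatorname{sgn}(y_1-y)-\operatorname{sgn}(y_2-y)\}$. Then
$$R_i-R_j=\sum_{l\ne i,j}k_{Y_l}(Y_i,Y_j)+\operatorname{sgn}(Y_i-Y_j).$$
The last term contributes the Kendall process divided by $n-2$. This is $O_P(n^{-1})$, and $o_P(n^{-1})$ on $\|v\|\le\delta_n$.

The rest is a U-statistic with kernel $\xi_1\xi_2k_{y_3}(y_1,y_2)\chi_v(w_1-w_2)$. Since $Ek_Y=k$, its degenerate terms and its projections on the first two arguments are handled as above. Its projection on the third argument is $-(\mathbb P_n-P)L_Y(v,\sigma_n)$, where $L_y$ is $L$ for the kernel $k_y$.

This projection is at most $2\|\hat M-M\|_\infty E|\chi_v|$ in absolute value, where $\hat M$ is the empirical version of $M$. By the Dvoretzky–Kiefer–Wolfowitz inequality and Lemma 1(a), that is $O_P(n^{-1/2})(\|v\|+\sigma_n)$. On $\|v\|\le\delta_n$, (A.10) shows that it equals $-v^\top\{(\mathbb P_n-P)V_Y\}v+o(n^{-1})$ for uniformly bounded matrices $V_y$. This is $o_P(n^{-1})$. □

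Let $\theta_0+\hat v$ be the maximizer in question, and put $x_n=\sqrt n\,\hat v$. Since $Q_n(\hat v)\ge0$,
$$L(\hat v,\sigma_n)\le O_P(1)(n^{-1/2}\|\hat v\|+n^{-1}).\tag{A.11}$$

We also record the final step of each normality proof. Suppose that regularity holds, $x_n=O_P(1)$, and $nL(x/\sqrt n,\sigma_n)=x^\top Vx+o(1)$ uniformly on bounded sets. Suppose that $V\theta_0=0$ and that the eigenvalues of $V$ on $T$ are bounded away from zero and infinity.

Compare $\theta_0+\hat v$ with the point of $\Theta$ near $\theta_0$ whose projection on $T$ is $n^{-1/2}V^+G_n$. Lemma 3 gives $(x_n-V^+G_n)^\top V(x_n-V^+G_n)\le o_P(1)$. Since $\theta_0^\top x_n=-\|x_n\|^2/(2\sqrt n)$, it follows that
$$x_n=V^+G_n+o_P(1).\tag{A.12}$$

**Proof of Theorem 1.** Part (i) follows from (A.11) and Lemma 1(c).

For (ii), we may enlarge $\eta_n$ so that $\eta_n\ge n^{-1/8}$. Put $\delta_n=\eta_nn^{-1/4}$. Let $(z_j)_{j\ge1}$ enumerate the rationals, and define
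$$J(x)=\sum_jq_jI(x>z_j),\qquad q_j=2^{-j}\min\big(\{1\}\cup\{\delta_n:\eta_n>1/j\}\big).$$
The function $N(t)=\sum_j\min(1,q_j/t)$ is nonincreasing, $tN(t)$ is nondecreasing, and $N(\delta_n)\le1+1/\eta_n$.

Let $h(u,\epsilon)=\epsilon+J(u+\epsilon)$, and let $\epsilon'$ be an independent copy of $\epsilon$. Then
$$\kappa(u+t,u)\le2P\{\epsilon<\epsilon',\ h(u+t,\epsilon)\ge h(u,\epsilon')\}.$$
On this event, $0<\epsilon'-\epsilon\le J(u+t+\epsilon)-J(u+\epsilon')$. This forces
$$0<\epsilon'-\epsilon\le\min\{t,\,J(u+\epsilon+t)-J(u+\epsilon)\}.$$
The normal density is bounded, so
$$\kappa(u+t,u)\le C\sum_j\min(t,q_j)P(u+\epsilon\le z_j<u+\epsilon+t)\le Ct^2N(t).$$

The model is therefore regular, and (A.5) gives $|L|\le Cr^3N(r)$. As $\eta_n^2N(\delta_n)\to0$, Lemma 3 yields
$$Q_n(v)=2n^{-1/2}v^\top G_n+o_P(\delta_nn^{-1/2})\quad\text{uniformly on }\|v\|\le3\delta_n.$$
Since $H\ne0$, we have $1/\|G_n\|=O_P(1)$. With probability tending to one, the point of $\Theta$ near $\theta_0$ with projection $2\delta_nG_n/\|G_n\|$ on $T$ thus beats every point within $\delta_n$ of $\theta_0$. □

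For Theorem 2, fix the model and put $D_r(v)=r^{-2}\Phi(rv,rc)$. The next proof averages over scales, as in Karamata's theory of truncated moments.

**Lemma 4.** *Suppose that $\limsup_{r\downarrow0}D_r(v)<\infty$ for every $v$ in a neighborhood of zero in $T$. Then the model is regular, and $\sup_{r>0}D_r$ is bounded on bounded sets. If $D_r\to D$ pointwise as $r\downarrow0$, then $D$ is a quadratic form.*

**Proof.** Monotonicity of $\kappa$ gives
$$rD_r(v)\ge\int\kappa(u+,u)\,E\{(|d+c\zeta|-|c\zeta|)f_1f_2\}\,du.$$
For $v\ne0$ the expectation is positive for almost every $u$, by (A.2). So $\kappa(u+,u)=0$ almost everywhere, and regularity follows by translation and dominated convergence.

Let $\nu$ be the image of the measure $\kappa f_1(u)f_2(u)\,du\,dt\,dP(Z_1,Z_2)$ under the map to $(x,z)=(\{w_2(u)-w_1(u)\}/t,\ c/t)$. Then $x\in T$ and
$$D_r(v)=r^{-2}\int K_{rz}(rx^\top v,1)\,d\nu.$$
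Put $N=\|x\|+z$. For $R\ge1$ and $\|v\|\le R$,
$$K_z(x^\top v,1)\le C_R\|x\|^2\min(N,1/N).\tag{A.13}$$
To see this, put $y=x^\top v$ and use $|\ddot s_z(t)|\le z^{-2}e^{-|t|/z}$. If $N\le1/(2R)$, then $K_z(y,1)\le y^2z^{-2}e^{-1/(2z)}\le Cy^2z$, and it is zero when $z=0$. Otherwise $K_z(y,1)\le\min(1,y^2/z^2)\le C_R\|x\|^2/N^2$.

Take an orthonormal basis $(e_i)$ of $T$, and $\eta>0$ such that each $\eta e_i$ lies in the given neighborhood. Let $R_0=1+\sqrt{2p}/\eta$. We claim that
$$\sum_iK_z(\eta x^\top e_i,1)\ge\|x\|^2/C\quad\text{when }R_0\le N\le2R_0.$$
If $z<1/2$, some $\eta|x^\top e_i|$ is at least one, and (A.3) applies. If $z\ge1/2$, use that $K_z(y,1)/y^2$ extends to a positive continuous function on the relevant compact set.

Since $D_r(v)\le C\|v\|/r$, the hypothesis gives $\sup_{r>0}D_r(\eta e_i)<\infty$. By the claim, $\int\|x\|^2I(\rho\le N\le2\rho)\,d\nu\le C$ for all $\rho>0$. Summing over dyadic shells,
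$$\sup_{r>0}\int\|x\|^2\min\{rN,1/(rN)\}\,d\nu<\infty.\tag{A.14}$$
Together with (A.13), this proves boundedness.

Finally, fix $v,v'\in T$ and put
$$P_r=D_r(v+v')+D_r(v-v')-2D_r(v)-2D_r(v')=\int p_r\,d\nu,$$
where $p_r$ is the corresponding combination of integrands. By (A.3), $\int_0^\infty r^{-3}K_{rz}(ry,1)\,dr=y^2/2$. Hence $\int_0^\infty p_r\,dr/r=0$ for every $(x,z)$.

Integrate (A.13) over $(\rho,\infty)$ if $\rho N\ge1$, and over $(0,\rho)$ otherwise. This gives
$$\Big|\int_\rho^\infty p_r\,\frac{dr}r\Big|\le C\|x\|^2\min\{\rho N,1/(\rho N)\}.$$
Fubini's theorem applies because $D_r\le C/r$. By (A.14), $\int_\rho^\infty P_r\,dr/r$ stays bounded as $\rho\downarrow0$, so the limit of $P_r$ must be zero.

The limit $D$ is finite and convex, hence continuous, and it satisfies the parallelogram law. It is therefore a quadratic form. □

**Proof of Theorem 2.** Write $D^n$ for $D_r$ at $r=n^{-1/2}$. As $\Phi$ is Lipschitz,
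$$D_r(v)=\{1+O(n^{-1})\}D^n(v)+O(n^{-1/2})\quad\text{for }(n+1)^{-1/2}\le r\le n^{-1/2}.$$
Boundedness or convergence along $n$ is therefore equivalent to the same property as $r\downarrow0$. As in Hjort and Pollard (1993), we use the fact that pointwise convergence of finite convex functions is locally uniform.

*(ii) implies (i).* By Lemma 4, the model is regular and $D^n(v)\to v^\top Vv$ locally uniformly. The smallest eigenvalue $\lambda_0$ of $V$ on $T$ is positive. Theorem 1(i), Lemma 1(b) and (A.11) give
$$D^n(x_n/2)\le O_P(1)(1+\|x_n\|).$$

For each fixed $R$ and all large $n$, convexity gives $D^n(x)\ge\lambda_0R\|x\|/2$ for $x\in T$ with $\|x\|\ge R$. With probability tending to one, the projection of $x_n$ on $T$ has norm at least $\|x_n\|/2$. Since $R$ is arbitrary, $x_n=O_P(1)$.

Lemma 1(a) and (A.12) now give (4.2). The limit is nondegenerate because $H$ is positive definite on $T$.

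*(i) implies (ii).* Now $x_n$ is tight, so (A.11) and Lemma 1(a) give $D^n(x_n)=O_P(1)$.

We first show that $D^n$ is eventually bounded on some ball about zero. Otherwise, along a subsequence, there are $v_n\to0$ in $T$ with $D^n(v_n)\to\infty$. Let $e_n\in T$ be the unit vector along a subgradient of $D^n$ at $v_n$. By convexity and evenness, $D^n(x)\ge D^n(v_n)$ whenever $|e_n^\top x|\ge\|v_n\|$. Hence $e_n^\top x_n\to0$ in probability. For a limit point $e$ of $(e_n)$, the limit law is then concentrated on $T\cap e^\perp$, contrary to (i).

By Lemma 4, the model is regular and the $D^n$ are uniformly bounded on bounded sets. Every subsequence thus has a further one along which $D^n\to D$ locally uniformly and $(x_n,G_n)$ converges in law to some $(x,G)$, with $G\sim N(0,H)$. Lemmas 1(a) and 3 give, for each $v\in T$,
$$2x_n^\top G_n-D^n(x_n)\ge2v^\top G_n-D^n(v)+o_P(1).$$
Passing to the limit on a countable dense set shows that $x$ almost surely maximizes $2v^\top G-D(v)$ over $T$.

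Let $D^*$ be the convex conjugate of $D$ on $T$, so that $x\in\partial D^*(2G)$. Since $G$ has a positive density on $T$, the convex function $D^*$ is finite everywhere, and $x=\nabla D^*(2G)$ almost surely.

McCann (1995) proved that, up to null sets, at most one gradient of a convex function maps a given absolutely continuous law to a given law. Here both laws are the same for every subsequence, and $D^*(0)=0$. So $D^*$, and hence $D$, does not depend on the subsequence.

Thus $D_r\to D$, and Lemma 4 shows that $D$ is quadratic. It is positive definite on $T$ because $D^*$ is finite. □

**Proof of Corollary 1.** (i) The model is regular, and $V$ is positive definite on $T$ by (A.2). Lemma 1(c) and (A.11) give $\hat v=o_P(1)$. For either bandwidth range, Lemmas 1(a) and 2 give
$$L(v,\sigma_n)=v^\top Vv+o(\|v\|^2+n^{-1/2}\|v\|)$$
on shrinking balls. By (A.11), $x_n=O_P(1)$, and (A.12) applies.

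(ii) We have
$$\kappa(u+t,u)=\int\{\pi(y,u)-\pi(y,u+t)\}\,p(y\mid u)\,\nu_0(dy).$$
For fixed $y$, the measure $t^{-1}\{\pi(y,u)-\pi(y,u+t)\}\,du$ has mass at most 2. It converges vaguely to the Stieltjes measure $-\pi(y,du)$.

Hence $\mu_t[j,j+1]\le2\int\sup_{u\in[j,j+1]}p(y\mid u)\,\nu_0(dy)$. Dominated convergence gives the vague limit $\mu(du)=-\int p(y\mid u)\,\pi(y,du)\,\nu_0(dy)$.

By (A.8), $\pi(y,u_1)>\pi(y,u_2)$ on a set of positive $\nu_0$-measure. So $\mu[u_1,u_2]>0$, and likewise $\mu[u_3,u_4]>0$. □

**Proof of Theorem 3.** Take any sequence of models satisfying (C.3) with the given constants. It is regular because the kernels are additive. Lemma 1(c) with $q=2$ and (A.11) give $x_n=O_P(1)$.

The matrices $V$ are uniformly bounded. By (A.10) and Lemma 1(c) with $\sigma=0$, their eigenvalues on $T$ are at least $c_1$. Thus (A.12) holds.

Since $\|\psi\|\le C(1+\|W\|)$ and $E\|W\|^3<\infty$, Lyapunov's theorem gives the normal approximation. The sequence of models was arbitrary, so both conclusions are uniform. □

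**Proof of Theorem 4.** Lemma 3 holds with exponential weights, and the other lemmas are deterministic. Each proof of (A.12) above therefore applies to $\tilde\theta$. Subtracting the two expansions, the rescaled difference between the perturbed and original estimators is
$$V^+n^{-1/2}\sum_i(\xi_i-1)\psi_i+o_P(1).$$
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability.

The envelope of $\psi$ gives $n^{-1}\sum_i\psi_i\psi_i^\top-H=o_P(1)$ and $n^{-3/2}\sum_i\|\psi_i\|^3=o_P(1)$, uniformly over models. Lyapunov's theorem, applied conditionally, completes the proof. □

## References

Balabdaoui, F., Durot, C., Jankowski, H., 2019a. Least squares estimation in the monotone single index model. Bernoulli 25, 3276–3310.

Balabdaoui, F., Groeneboom, P., Hendrickx, K., 2019b. Score estimation in the monotone single-index model. Scand. J. Stat. 46, 517–544.

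Cavanagh, C., Sherman, R., 1998. Rank estimators for monotonic index models. J. Econometrics 84, 351–381.

Chen, X., Kato, K., 2020. Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications. Probab. Theory Related Fields 176, 1097–1163.

Fan, C., Lu, W., Song, R., Zhou, Y., 2017. Concordance-assisted learning for estimating optimal individualized treatment regimes. J. R. Stat. Soc. Ser. B 79, 1565–1582.

Fan, Y., Han, F., Li, W., Zhou, X.-H., 2020. On rank estimators in increasing dimensions. J. Econometrics 214, 379–412.

Han, A., 1987. Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. J. Econometrics 35, 303–316.

Hjort, N.L., Pollard, D., 1993. Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

Jin, Z., Ying, Z., Wei, L.J., 2001. A simple resampling method by perturbing the minimand. Biometrika 88, 381–390.

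Knight, K., 1998. Limiting distributions for $L_1$ regression estimators under general conditions. Ann. Statist. 26, 755–770.

Lin, H., Peng, H., 2013. Smoothed rank correlation of the linear transformation regression model. Comput. Statist. Data Anal. 57, 615–630.

Ma, W., Cai, T.T., 2026. Nonparametric bandits with single-index rewards: optimality and adaptivity. arXiv:2512.24669.

McCann, R.J., 1995. Existence and uniqueness of monotone measure-preserving maps. Duke Math. J. 80, 309–323.

Qian, M., Murphy, S., 2011. Performance guarantees for individualized treatment rules. Ann. Statist. 39, 1180–1210.

Sherman, R., 1993. The limiting distribution of the maximum rank correlation estimator. Econometrica 61, 123–137.

Sherman, R., 1994. Maximal inequalities for degenerate U-processes with applications to optimization estimators. Ann. Statist. 22, 439–459.

Song, X., Ma, S., Huang, J., Zhou, X., 2007. A semiparametric approach for the nonparametric transformation survival model with multiple covariates. Biostatistics 8, 197–211.

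Subbotin, V., 2007. Asymptotic and bootstrap properties of rank regressions. MPRA Paper 9030.

Zhang, H., Huang, J., Sun, L., 2020. A rank-based approach to estimating monotone individualized two treatment regimes. Comput. Statist. Data Anal. 151, 107015.

Zhang, J., Jin, Z., Shao, Y., Ying, Z., 2013. Statistical inference on transformation models: a self-induced smoothing approach. arXiv:1302.6651.

Zhao, Y., Zeng, D., Rush, A., Kosorok, M., 2012. Estimating individualized treatment rules using outcome weighted learning. J. Amer. Statist. Assoc. 107, 1106–1118.
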